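# Unbounded Separation of Deep Equilibrium Models from All Tame Feedforward Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) predicts from the fixed point of a single layer. Known separations between DEQs and feedforward neural networks (FNNs) restrict the depth of the FNN, so they leave open whether feedback is anything more than depth. We prove a separation that holds at every depth and width, for all real weights, and for every tame (o-minimal) activation. It applies to almost every contractive tanh DEQ. The results are as follows. (1) If the DEQ has $d\ge2$ inputs and at least $d$ neurons, it lies at positive distance from every feedforward architecture whose non-semialgebraic gates have fewer than $d$ arguments. In particular, no fixed stack of narrower DEQs approximates it arbitrarily well when its width is $d$. (2) There is one classifier, a DEQ with three neurons and contraction factor $1/2$, on which every such architecture with scalar activations has error approaching $1/2$ as the data approach the decision boundary. (3) Consequently, no function of the width of a DEQ bounds the FNN size needed to approximate it to constant $L^\infty$ error. The bounds on the number of gate arguments are sharp.

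## 1 Introduction

A DEQ [1, 2] replaces a stack of layers by the solution of an equation. The basic question about its expressivity is whether this feedback can be removed. Given a DEQ of width $m$, is there a feedforward network, of size bounded in terms of $m$, that does the same job?

The work [3] gave two separations. The first is a width-$m$ ReLU DEQ that is hard for FNNs of depth $m^\alpha$, $\alpha<1$. Its weight matrix is strictly triangular, so it is itself a feedforward network of depth $O(m)$. The second is a steep function that forces large weights on FNNs of bounded depth. That function is rational, so one division computes it. Neither result excludes a deeper network, larger weights or a better activation.

For ReLU some such restriction is unavoidable. A contractive ReLU DEQ is piecewise affine with at most $2^m$ pieces [3], so an FNN of size bounded in terms of $m$ and the input dimension computes it exactly.

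We show that for tanh there is no bound at all. The competing architecture may have any finite size and may be designed with full knowledge of the DEQ. It may use multiplication, division, pooling, normalization, attention and arbitrary tame activations, and its weights may diverge. Our main results are the following.

1. For almost every contractive tanh DEQ with $2\le d\le m$, no architecture whose non-semialgebraic gates have at most $d-1$ arguments approximates the DEQ arbitrarily well, even on a small fixed fraction of the inputs (Theorem 1). This yields a strict width hierarchy for DEQs that stacking does not collapse (Corollary 1).
2. If these gates have at most $d-2$ arguments, the architecture cannot even decide the sign of the output. Near the decision boundary its best error approaches that of a coin toss (Theorem 2).
3. Steep functions computed by tanh DEQs of width four admit no nontrivial uniform approximation by FNNs of bounded size (Corollary 2). This is a separation of the type in [3, Theorem 2], with no condition on depth or weights.

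Counting parameters cannot prove these results, since the competitor may have far more parameters than the DEQ. It is also not enough to show that the equilibrium has no closed form, since a network with diverging weights can converge to a function that it never represents. Our main technical contribution is an invariant that every gate preserves and that survives such limits.

**Notations.** We write $\mathbf e_j$ for unit vectors, $\operatorname{vol}$ for Lebesgue measure, $\operatorname{td}$ for transcendence degree and $K^{\rm alg}$ for algebraic closure. Cubes are axis-parallel and have nonempty interior.

## 2 Related Works

**Expressivity of DEQs.** Every FNN, and every stack of DEQs, can be written as one wider DEQ [1]. The closest work to ours is [3], discussed above. Liu et al. [4] characterize the fixed-point maps of regular implicit operators as the locally Lipschitz maps. Their setting is nonparametric and does not bound the size of an explicit competitor. Depth separations such as [5] restrict the competitor's depth, and size lower bounds for benign functions meet barriers from circuit complexity [6].

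**Networks of Fixed Size.** The functions computed by a fixed architecture usually do not form a closed set [7]. For a suitable analytic activation they are even dense in the continuous functions [8], so some tameness hypothesis is necessary. Yarotsky [9] proves constraints on the limits of networks with one transcendental layer and of certain two-layer sine networks. Kratsios et al. [10] verify that standard modern architectures are o-minimal. We constrain the limits of tame architectures at all depths.

**Superpositions and Closed Forms.** Every continuous function is a superposition of continuous univariate functions and addition [11]. Analytic versions fail, as shown by Ostrowski using differential transcendence [12] and by Randriambololona using diagonalization [13]. Classical results show that roots of some transcendental equations are not elementary [14, 15]. All of these concern exact representation, whereas we need limits and decision boundaries.

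Our induction over gates follows the pattern of irreducibility proofs for the Painlevé equations [16]. We use the theorems of Ax [17] and Seidenberg [18, 19], a combination familiar in functional transcendence [20]. The valued field of germs that we use is a standard o-minimal construction [21].

## 3 Preliminaries of DEQ and Feedforward Architectures

Let $2\le d\le m$. We consider the DEQ

$$\mathbf z=\tanh(\mathbf W\mathbf z+\mathbf U\mathbf x+\mathbf b),\qquad g(\mathbf x)=\mathbf a^T\mathbf z, \tag{1}$$

where $\mathbf x\in\mathbb R^d$, $\mathbf z\in\mathbb R^m$ and $\|\mathbf W\|_2<1$. Sigmoid DEQs reduce to Eq. (1) by an affine change of variables. Write $\mathbf u=\mathbf W\mathbf z+\mathbf U\mathbf x+\mathbf b$ for the pre-activations, and put

$$\psi(\mathbf z)=\operatorname{artanh}\mathbf z-\mathbf W\mathbf z,\qquad \mathbf A(\mathbf z)=D\psi(\mathbf z)=\operatorname{diag}\big((1-z_j^2)^{-1}\big)-\mathbf W .$$

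The equilibrium is unique and satisfies $\psi(\mathbf z)=\mathbf U\mathbf x+\mathbf b$. Since $\mathbf A$ is invertible on $(-1,1)^m$, it is analytic in $\mathbf x$.

**Tame functions.** Fix any o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$ with analytic cell decomposition [22], and call its definable sets and functions *tame*. One choice is the Pfaffian closure of $\mathbb R_{\rm an}$ [23, 24]. It contains ReLU, tanh, softplus, SiLU, GELU, $\exp$, $\log$, and every analytic function restricted to a compact cube inside its domain.

**Definition 1.** An *architecture of arity $k$* is a finite sequence of nodes that starts with $x_1,\dots,x_d$. Each later node has the form $\phi(h_1,\dots,h_l;\boldsymbol\theta)$, where the $h_i$ are earlier nodes and $\boldsymbol\theta$ is a real weight vector. Each gate $\phi$ is tame, and either $l\le k$ or $\phi$ is semialgebraic. The last node is the output $N_{\boldsymbol\theta}(\mathbf x)$.

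Gates may be discontinuous and may all be different. Affine maps, products, quotients, maxima and normalizations are semialgebraic. Hence FNNs, ResNets, Transformers and spline Kolmogorov–Arnold networks with tame activations all have arity one.

We exclude degenerate DEQs, such as triangular ones.

**Assumption 1.** (a) $\mathbf W$ is invertible with nonzero off-diagonal entries, $\mathbf U$ has rank $d$, and $\mathbf a\ne\mathbf 0$. (b) No function $\mathbf q^T\mathbf u(\mathbf x)$ with $\mathbf q\in\mathbb Q^m\setminus\{\mathbf 0\}$ is constant.

For classification, fix a threshold $c$. A *patch* of the decision boundary is a continuous graph

$$\Gamma=\{(\mathbf y,\gamma(\mathbf y)):\mathbf y\in B\}\subset\{g=c\}$$

over a closed cube $B\subset\mathbb R^{d-1}$, on which $\partial g/\partial x_d\neq0$. The function $\gamma$ is analytic. It is also tame, because $\Gamma$ is a connected component of $\{g=c\}\cap(B\times\mathbb R)$.

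**Assumption 2.** (a) $d\ge3$, all $a_j$ are nonzero, the entries of $\mathbf W^{-T}\mathbf a$ are linearly independent over $\mathbb Q$, and $W_{ij}a_l\ne W_{il}a_j$ for all distinct $i,j,l$. (b) No function $\mathbf q^T\mathbf u$ with $\mathbf q\in\mathbb Q^m\setminus\{\mathbf 0\}$ is constant on $\Gamma$.

**Proposition 1.** *For almost every $(\mathbf W,\mathbf U,\mathbf b,\mathbf a)$ with $\|\mathbf W\|_2<1$, Assumption 1 holds. If $d\ge3$, Assumption 2 also holds for almost every $c$ and every patch. Both assumptions hold, with a patch through the origin, for*

$$z_i=\tanh\Big(x_i+\tfrac14\sum_{j\ne i}z_j\Big)\quad(i=1,2,3),\qquad g=z_1+\sqrt2\,z_2+\sqrt3\,z_3,\qquad c=0. \tag{2}$$

## 4 Separation on the Expressivity of DEQ

### 4.1 General Separation over Feedforward Architectures

**Theorem 1.** *Suppose Assumption 1 holds. For every architecture of arity at most $d-1$ and every cube $B\subset\mathbb R^d$,*

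$$\lim_{\varepsilon\to0}\ \sup_{\boldsymbol\theta}\ \operatorname{vol}\{\mathbf x\in B:|N_{\boldsymbol\theta}(\mathbf x)-g(\mathbf x)|\le\varepsilon\}=0 .$$

*In particular, $\inf_{\boldsymbol\theta}\|N_{\boldsymbol\theta}-g\|_{L^1(B)}>0$.*

For ordinary networks, which have arity one, two coupled neurons suffice. The arity bound is sharp, because $g$ is itself a tame gate with $d$ arguments.

Now let $\sigma$ be a tame activation. An equilibrium layer of width $k$ sends $\mathbf v\in\mathbb R^k$ to the solution of $\mathbf z=\sigma(\mathbf W'\mathbf z+\mathbf v)$, or to $\mathbf 0$ if there is no unique solution. Its coordinates are tame gates with $k$ arguments and weights $\mathbf W'$. Theorem 1 therefore gives the following.

**Corollary 1.** *Let $d=m\ge2$. Almost every DEQ (1) is at positive $L^1(B)$ distance from every fixed acyclic combination of ordinary layers and equilibrium layers of width less than $m$.*

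### 4.2 Separation on Decision Boundaries and Steep Functions

The distance in Theorem 1 depends on the architecture. Our second theorem gives a constant error. Let $\mathcal D_\varepsilon$ be the uniform distribution on

$$\{(\mathbf y,x_d):\mathbf y\in B,\ |x_d-\gamma(\mathbf y)|\le\varepsilon\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every architecture of arity at most $d-2$,*

$$\liminf_{\varepsilon\to0}\ \inf_{\boldsymbol\theta}\ \Pr_{\mathbf x\sim\mathcal D_\varepsilon}\big[\mathbf 1\{N_{\boldsymbol\theta}(\mathbf x)>0\}\ne\mathbf 1\{g(\mathbf x)>c\}\big]\ \ge\ \frac12 .$$

The weights are chosen after the distribution. Thus no architecture of arity one keeps any fixed advantage over guessing on all distributions labelled by the three-neuron classifier (2). The arity bound is again sharp, since $\pm(x_d-\gamma(\mathbf y))$ is a perfect classifier of arity $d-1$.

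Theorem 2 does not follow from Theorem 1, because testing a proposed value can be easier than computing it. For example, $z_1=c$ in Eq. (2) can be tested with arity one. The first equation then determines $z_2+z_3$, and the second becomes an equation for $z_2$ with a single parameter.

Adding one neuron that does not feed back gives a tanh DEQ of width $m+1$ computing the steep function $G_\Lambda=\tanh(\Lambda(g-c))$.

**Corollary 2.** *Under the hypotheses of Theorem 2, for every neighbourhood $V$ of $\Gamma$,*

$$\liminf_{\Lambda\to\infty}\ \inf_{\boldsymbol\theta}\ \|N_{\boldsymbol\theta}-G_\Lambda\|_{L^\infty(V)}\ge1 .$$

The zero function already has error at most $1$. For a fixed finite list of tame activations there are finitely many FNN architectures of each size. So for every size bound there is a tanh DEQ of width four that no FNN within that bound approximates to error $0.99$.

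**Remark 1.** These theorems exclude any bound in terms of the width of the DEQ, but they give no rate in terms of $\varepsilon$ or $\Lambda$. Any such rate must be slow, since unrolling a fixed contraction reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ layers. They are not lower bounds on Boolean complexity.

### 4.3 Proof Sketch

Set $\kappa=0$ for Theorem 1 and $\kappa=1$ for Theorem 2. Let $H$ be affine $m$-space if $\kappa=0$, and the hyperplane $\mathbf a^T\mathbf z=c$ if $\kappa=1$. The proof starts from the fact that equilibria at two shifted inputs satisfy no algebraic relation. Parts (a) of the assumptions make sense over any field of characteristic zero and are preserved by field embeddings.

**Lemma 1.** *Let $\mathbf W,\mathbf a,c$ be complex and satisfy Assumption 1(a), and also 2(a) if $\kappa=1$. Let $Z\subset H\times H$ be a connected complex submanifold of dimension at least $m-2\kappa$. Suppose that on $Z$ no coordinate equals $\pm1$, that $\mathbf z\not\equiv\mathbf z'$, and that $\mathbf A(\mathbf z)\,d\mathbf z=\mathbf A(\mathbf z')\,d\mathbf z'$. Then $Z$ is Zariski dense in $H\times H$, and $\dim Z=m-2\kappa$.*

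If an architecture succeeded, o-minimality would give a tame curve of weights $\boldsymbol\theta(\varepsilon)$ along which it succeeds. We collect all finite limits, as $\varepsilon\to0$, of algebraic expressions in the nodes and their derivatives. The invariant is that $\mathbf z$ satisfies no algebraic relation over these limits other than $\mathbf z\in H$.

A gate with few arguments is constant along some vector field. A new limit created by that gate need not be constant along the field, but we show that it satisfies a first-order linear differential equation. Lemma 1 implies that no nontrivial algebraic function of $\mathbf z$ satisfies such an equation, so the invariant is preserved.

For $\kappa=0$ the invariant says that $g$ is not a limit of the output. For $\kappa=1$ it implies that the network cannot reproduce the normal direction of $\Gamma$, so no gate can switch branches along a surface converging to $\Gamma$.

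## 5 Conclusions

For tanh DEQs, no bounded amount of depth or width replaces feedback, whatever the weights and the tame activations. Two neurons show this for regression and three for classification. It remains open to obtain effective rates, to treat DEQs with activations such as GELU, and to bound the state dimension needed by an equilibrium model with an arbitrarily deep block.

## References

[1] S. Bai, J. Z. Kolter, and V. Koltun, "Deep equilibrium models," *NeurIPS*, 2019.

[2] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai, "Implicit deep learning," *SIAM J. Math. Data Sci.*, 2021.

[3] "Separation and bias of deep equilibrium models on expressivity and learning dynamics," manuscript submitted to *NeurIPS*, 2024.

[4] J. Liu, L. Ding, S. Osher, and W. Yin, "Expressive power of implicit models: Rich equilibria and test-time scaling," arXiv:2510.03638.

[5] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

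[6] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, "Size and depth separation in approximating benign functions with neural networks," *COLT*, 2021.

[7] P. Petersen, M. Raslan, and F. Voigtlaender, "Topological properties of the set of functions generated by neural networks of fixed size," *Found. Comput. Math.*, 2021.

[8] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, 1999.

[9] D. Yarotsky, "Structure of universal formulas," *NeurIPS*, 2023.

[10] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, and S. Brugiapaglia, "Every feedforward neural network definable in an o-minimal structure has finite sample complexity," arXiv:2605.07097.

[11] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, 1957.

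[12] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, 1920.

[13] S. Randriambololona, "O-minimal structures: low arity versus generation," arXiv:1303.4419.

[14] M. Rosenlicht, "On the explicit solvability of certain transcendental equations," *Publ. Math. IHÉS*, 1969.

[15] A. Khovanskii, *Topological Galois Theory*, Springer, 2014.

[16] K. Nishioka, "A note on the transcendency of Painlevé's first transcendent," *Nagoya Math. J.*, 1988.

[17] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, 1971.

[18] A. Seidenberg, "Abstract differential algebra and the analytic case," *Proc. Amer. Math. Soc.*, 1958.

[19] D. Pavlov, G. Pogudin, and Yu. P. Razmyslov, "From algebra to analysis: new proofs of theorems by Ritt and Seidenberg," arXiv:2107.03012.

[20] J. Pila and J. Tsimerman, "Ax–Schanuel and exceptional integrability," arXiv:2202.04023.

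[21] L. van den Dries and A. H. Lewenberg, "T-convexity and tame extensions," *J. Symbolic Logic*, 1995.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[23] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, 1999.

[24] J.-M. Lion and P. Speissegger, "Analytic stratification in the Pfaffian closure of an o-minimal structure," *Duke Math. J.*, 2000.

## A Proofs

Throughout, $n=d-\kappa$ and $p=\kappa+1$. In both theorems the arity is at most $d-p$. We call $\mathbf z\in H$ *generic over* a field $F$ if $\operatorname{td}(F(\mathbf z)/F)=m-\kappa$. At such a point $\mathbf A(\mathbf z)$ is invertible, because $\mathbf A\to-\mathbf W$ along a general ray in $H$.

We use the following published results.

**Ax's theorem [17].** If holomorphic functions $t_1,\dots,t_l$ on a connected complex manifold $Z$ are $\mathbb Q$-linearly independent modulo constants, then

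$$\operatorname{td}_{\mathbb C}\mathbb C(\mathbf t,\exp\mathbf t)\ge l+\operatorname{rank}(d\mathbf t).$$

A function whose differential is independent of those of a field is transcendental over that field. So any field of meromorphic functions that contains $\mathbf t$, $\exp\mathbf t$ and a system of local coordinates has transcendence degree at least $l+\dim Z$.

**Seidenberg's embedding theorem [18; 19, Theorem 1].** A field with $p$ commuting derivations, finitely generated over $\mathbb Q$ as a differential field, embeds in the meromorphic functions on a domain of $\mathbb C^p$. The derivations become the partial derivatives.

**O-minimality [22].** We use monotonicity, uniform finiteness, definable choice and analytic cell decomposition. The last partitions space into finitely many cells, compatible with given tame sets, on which given tame functions are analytic. After permuting coordinates, each cell is the graph of a tame analytic map on an open set. For semialgebraic data the cells can be taken semialgebraic.

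### A.1 Proof of Proposition 1

Parts (a) of the assumptions exclude countably many null sets. Fix $\mathbf W,\mathbf b$ and $\mathbf q\ne\mathbf 0$. The equilibrium at $\mathbf x=\mathbf 0$ does not depend on $\mathbf U$ or $\mathbf a$. At that point

$$\nabla g=\mathbf U^T\mathbf A^{-T}\mathbf a,\qquad \nabla(\mathbf q^T\mathbf u)=\mathbf U^T\mathbf A^{-T}\operatorname{diag}\big((1-z_j^2)^{-1}\big)\mathbf q .$$

These vectors are independent for almost every $(\mathbf U,\mathbf a)$, which gives Assumption 1(b).

The set $E_{\mathbf q}$ on which the two gradients are dependent is then a proper analytic set, hence null. By the coarea formula, $E_{\mathbf q}\cap\{g=c\}$ has zero $(d-1)$-dimensional measure for almost every $c$. A patch on which $\mathbf q^T\mathbf u$ is constant would lie in this set. This gives 2(b).

In Eq. (2), $\mathbf W$ is rational with eigenvalues $\frac12,-\frac14,-\frac14$, and parts (a) are immediate. We have $g(\mathbf 0)=0$, and $\nabla g(\mathbf 0)=(\mathbf I-\mathbf W)^{-1}\mathbf a$ has positive entries, so a patch exists. The map $\mathbf x\mapsto\mathbf z$ is a local diffeomorphism, which gives 1(b).

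If $\mathbf q^T\mathbf u$ were constant on $\Gamma$, then $(q_j/(1-z_j^2))_j$ would be parallel to $\mathbf a$ on an open subset of $H$. This would make $(1-z_1^2)/(1-z_2^2)$ constant there, which is impossible because $z_1,z_2$ are coordinates on $H$. □

### A.2 Algebraic Functions of the Equilibrium

Let $H_0$ be the linear space parallel to $H$, and put $E(\tau)=(1+\tau)/(1-\tau)=\exp(2\operatorname{artanh}\tau)$. For $\zeta\ne\zeta'$, the rational function $E(\zeta+\tau)/E(\zeta'+\tau)$ of $\tau$ is nonconstant, since it tends to $1$ at infinity and $E$ is injective.

*Proof of Lemma 1.* Put $\mathbf t=\mathbf W(\mathbf z-\mathbf z')$. The differential equation says that on $Z$ the ratio $E(z_j)/E(z_j')$ is a constant multiple of $\exp(2t_j)$. Let

$$Q=\{\mathbf q\in\mathbb Q^m:\mathbf q^T\mathbf t\text{ is constant on }Z\},\qquad \ell=\dim Q,$$

and let $X$ be the Zariski closure of $Z$. Ax's theorem gives

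$$\dim X\ \ge\ m-\ell+\dim Z\ \ge\ \dim(H\times H)-\ell. \tag{3}$$

If $\ell=0$, both conclusions follow. We exclude the other cases.

*Case $\ell=m$.* Then $\mathbf z-\mathbf z'$ is a nonzero constant vector, and all the ratios $E(z_j)/E(z_j')$ are constant. So $z_j$ is constant whenever $z_j\ne z_j'$. If $\kappa=0$, this gives $\dim Z\le m-1$. If $\kappa=1$, there are at least two such indices, since $\mathbf a^T(\mathbf z-\mathbf z')=0$ and no $a_j$ vanishes. As $m\ge3$, this gives $\dim Z\le m-3$. Both contradict the hypothesis.

*Case $0<\ell<m$.* The forms $\mathbf w\mapsto\mathbf q^T\mathbf W\mathbf w$, $\mathbf q\in Q$, span an $\ell$-dimensional space of forms on $H_0$. For $\kappa=1$ this holds because $\mathbf W^{-T}\mathbf a$ is not in the complex span of any proper rational subspace. The equations $\mathbf q^T\mathbf t=\text{const}$ therefore define an affine subspace of codimension $\ell$ in $H\times H$. By Eq. (3), this subspace is $X$.

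In particular $X$ is invariant under translation by $(\mathbf w,\mathbf w)$ for $\mathbf w\in H_0$. Fix $(\mathbf z,\mathbf z')\in Z$ and $\mathbf q\in Q\cap\mathbb Z^m$. The product $\prod_j(E(z_j)/E(z_j'))^{q_j}$ is constant on $Z$, hence on $X$. Therefore

$$\prod_j\left(\frac{E(z_j+w_j)}{E(z_j'+w_j)}\right)^{q_j}$$

is constant in $\mathbf w\in H_0$. The coordinate forms $w_j$ are nonzero and pairwise nonproportional on $H_0$, so zeros and poles of different factors cannot cancel. Each factor is thus constant, and $z_j=z_j'$ whenever $q_j\ne0$.

Let $S$ be the union of the supports of the vectors in $Q$. For $j\in S$ we have $z_j=z_j'$ on $Z$, so $t_j$ is constant. Hence $Q=\mathbb Q^S$ and $|S|=\ell$.

The image of $X$ under $(\mathbf z,\mathbf z')\mapsto\mathbf z-\mathbf z'$ has codimension $\ell$ in $H_0$. It lies in $L=\{\mathbf w\in H_0:w_j=0\text{ for }j\in S\}$, which has the same codimension, so it equals $L$. Consequently $L\ne\{\mathbf 0\}$, and $(\mathbf W\mathbf w)_i=0$ for all $\mathbf w\in L$ and $i\in S$.

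If $\kappa=0$, take $\mathbf w=\mathbf e_j$ with $j\notin S$ to obtain $W_{ij}=0$. If $\kappa=1$, then $L\neq\{\mathbf 0\}$ provides distinct $j,l\notin S$, and $\mathbf w=a_l\mathbf e_j-a_j\mathbf e_l$ gives $W_{ij}a_l=W_{il}a_j$. Both are excluded. □

In the next two lemmas, $F$ is a field of characteristic zero containing the entries of $\mathbf W,\mathbf U,\mathbf a,c$. These satisfy Assumption 1(a), and also 2(a) if $\kappa=1$. The point $\mathbf z\in H$ is generic over $F$.

**Lemma 2.** *If $\kappa=1$, the entries of $\mathbf U^T\mathbf A(\mathbf z)^{-T}\mathbf a$ are linearly independent over $F$.*

*Proof.* Linear independence of rational functions is unaffected by extending the coefficient field. Embedding the field generated by the parameters in $\mathbb C$, we may assume $F=\mathbb C$.

Since $\mathbf U$ is injective, a dependence gives $\mathbf v\ne\mathbf 0$ with $\mathbf a^T\mathbf A(\mathbf z)^{-1}\mathbf v=0$ on $H$. The vector field $\mathbf A^{-1}\mathbf v$ is then tangent to $H$. Its local flow for a small time $\tau\ne0$ adds $\tau\mathbf v$ to $\psi$. The graph of this flow map satisfies the hypotheses of Lemma 1 but has dimension $m-1$, a contradiction. □

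**Lemma 3.** *Let $F$ be algebraically closed, with commuting derivations $\xi_1,\dots,\xi_p$ that vanish on the parameters. Let $\mathbf x\in F^d$ have $\xi_1\mathbf x,\dots,\xi_p\mathbf x$ linearly independent. Let $\delta$ be a derivation of $F(\mathbf z)^{\rm alg}$ with*

$$\delta|_F=\sum_j\lambda_j\xi_j,\qquad \mathbf 0\ne\boldsymbol\lambda\in F(\mathbf z)^p,\qquad \mathbf A(\mathbf z)\,\delta\mathbf z=\mathbf U\,\delta\mathbf x .$$

*Suppose that $r\in F(\mathbf z)^{\rm alg}$ and $\alpha_j,\beta_j\in F$ satisfy*

$$\delta r=\sum_j\lambda_j(\alpha_jr+\beta_j) \tag{4}$$

*and, if $p=2$,*

$$\xi_1\alpha_2=\xi_2\alpha_1,\qquad \xi_1\beta_2-\xi_2\beta_1=\alpha_1\beta_2-\alpha_2\beta_1. \tag{5}$$

*Then $r\in F$.*

*Proof.* Let $F_0$ be the differential subfield generated by the parameters, by $\mathbf x$, $\alpha_j$ and $\beta_j$, and by the elements of $F$ occurring in $\boldsymbol\lambda$ and in the minimal polynomial of $r$. By Seidenberg's theorem, regard $F_0$ as a field of meromorphic functions of $\mathbf s\in\Omega\subset\mathbb C^p$, with $\xi_j=\partial/\partial s_j$. The parameters become complex numbers.

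On a small open subset of $\Omega\times H$, choose holomorphic branches of $r$ and $\psi$. We shrink this set freely. For fixed $\mathbf s$, the function $r$ is algebraic in $\mathbf z$. The derivation $\delta$ becomes a holomorphic vector field, and its $\mathbf z$-component $\mathbf A^{-1}\mathbf U\sum_j\lambda_j\xi_j\mathbf x$ is nonzero. Eq. (4) still holds, since derivations extend uniquely to algebraic extensions.

Eq. (5) is the integrability condition for the systems $\xi_jR_0=\alpha_jR_0+\beta_j$ and $\xi_jR_1=\alpha_jR_1$. Take local solutions $R_0(\mathbf s)$ and $R_1(\mathbf s)\ne0$. Then $I=(r-R_0)/R_1$ satisfies $\delta I=0$.

The map $\Pi(\mathbf s,\mathbf z)=\psi(\mathbf z)-\mathbf U\mathbf x(\mathbf s)$ also satisfies $\delta\Pi=\mathbf 0$. It is generically a submersion to $\mathbb C^m$. This is clear for $\kappa=0$. For $\kappa=1$, Lemma 2 shows that $\mathbf U\xi_1\mathbf x\notin\mathbf AH_0$. The domain of $\Pi$ has dimension $m+1$, so its local fibres are the orbits of $\delta$. Hence $I$ is locally a function of $\Pi$.

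Suppose that $r$ depends on $\mathbf z$, and shrink so that $d_{\mathbf z}I\ne0$. Take two points $(\mathbf s,\mathbf z_0)$ and $(\mathbf s',\mathbf z_0')$ on one orbit with $\mathbf z_0\ne\mathbf z_0'$. With $\mathbf s,\mathbf s'$ fixed, the $m$ equations

$$\Pi(\mathbf s,\mathbf z)=\Pi(\mathbf s',\mathbf z')$$

define near $(\mathbf z_0,\mathbf z_0')$ a nonempty analytic subset of $H\times H$. Each of its components has dimension at least $m-2\kappa$. By Lemma 1, a smooth connected piece $Z$ of this set is Zariski dense.

However, the nonzero algebraic function $I(\mathbf s,\mathbf z)-I(\mathbf s',\mathbf z')$ vanishes on $Z$. After clearing denominators, the constant term of its minimal polynomial is a nonzero polynomial vanishing on $Z$. This is a contradiction.

So $r$ does not depend on $\mathbf z$. Differentiating its monic minimal polynomial with respect to coordinates on $H$ shows that its coefficients lie in $F_0$. Hence $r\in F$. □

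### A.3 The Field of Limits

Fix an architecture of arity at most $d-p$, a tame curve of weights $\boldsymbol\theta(\varepsilon)$ for small $\varepsilon>0$, and a cube $B'\subset B\subset\mathbb R^n$.

If $\kappa=0$, put $\mathbf x(\mathbf y,\varepsilon)=\mathbf y$. If $\kappa=1$, also fix a tame function $Y(\mathbf y,\varepsilon)$ tending to $\gamma(\mathbf y)$ on $B'$, and put $\mathbf x(\mathbf y,\varepsilon)=(\mathbf y,Y)$.

Let $\mathcal S$ be a countable family of tame sets with the following properties:

- It contains the graphs of the field operations, the gates, the equilibrium map, $\boldsymbol\theta$ and $Y$.
- It contains, as singletons, the DEQ parameters and the coefficients of the semialgebraic gates.
- It is closed under first-order definitions and contains analytic cell decompositions for its members.

Such a family is obtained in countably many closure steps. Choose $\mathbf y_0$ in the interior of $B'$, outside every member of $\mathcal S$ in $\mathbb R^n$ with empty interior.

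A *box* is a set $B''\times(0,\eta)$, where $B''$ is an open cube around $\mathbf y_0$. By cell decomposition, each member of $\mathcal S$ in $\mathbb R^{n+1}$ either contains a box or misses a box. So the germs on boxes of real functions in $\mathcal S$ form a real closed field. Its complexification $\mathcal K$ is algebraically closed and carries the derivations $\partial_i=\partial/\partial y_i$. Their field of constants $C$ consists of the germs depending only on $\varepsilon$.

For a real germ $f$, the limit $\bar f(\mathbf y)=\lim_{\varepsilon\to0}f(\mathbf y,\varepsilon)$ exists in $[-\infty,\infty]$. Near $\mathbf y_0$ it is everywhere zero, everywhere finite and nonzero, or everywhere infinite. The germs in $\mathcal K$ with finite limit thus form a valuation ring $\mathcal O$. Its maximal ideal $\mathfrak m$ consists of the germs with limit zero, and its residue map is $f\mapsto\bar f$.

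For a subfield $K$, write $\bar K$ for the field of limits of $K\cap\mathcal O$. A *largest* element of a finite nonzero list is one that divides all the others over $\mathcal O$.

Limits commute with derivatives:

$$\partial_i\mathfrak m\subset\mathfrak m,\qquad \partial_i\mathcal O\subset\mathcal O,\qquad \overline{\partial_if}=\partial_i\bar f. \tag{6}$$

To see this, let $f\in\mathfrak m$ be real. We may assume $\partial_if\ge0$ on a box. By Fatou's lemma, $\lim_\varepsilon\partial_if$ has integral zero on short segments in direction $i$, so it vanishes near $\mathbf y_0$. Applying this to $f-\bar f$ gives the other two statements.

From now on, $\mathbf z$ denotes the equilibrium at $\bar{\mathbf x}(\mathbf y)$. It is a point of $H$ over $\bar{\mathcal K}$, and $\mathbf A(\mathbf z)\partial_i\mathbf z=\mathbf U\partial_i\bar{\mathbf x}$.

**Definition 2.** An algebraically closed subfield $K\subset\mathcal K$ containing $C(\mathbf x)$ is *free* if $\mathbf z$ is generic over $\bar K$. It is *admissible* if it is free and has commuting derivations $D_1,\dots,D_d$ that vanish on $C$ and satisfy $D_l\mathbf x=\mathbf e_l$ and

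$$\partial_if=\sum_{l=1}^d(D_lf)\,\partial_ix_l\qquad(f\in K,\ i\le n). \tag{7}$$

**Lemma 4.** *The field $C(\mathbf x)^{\rm alg}$ is admissible.*

*Proof.* Both $u_j$ and $\exp(2u_j)=E(z_j)$ lie in $\mathbb C(\bar{\mathbf x},\mathbf z)$. Apply Ax's theorem on a complex neighbourhood of $\mathbf y_0$, using analyticity and part (b) of the relevant assumption. It gives

$$\operatorname{td}_{\mathbb C}\mathbb C(\bar{\mathbf x},\mathbf z)\ge m+n=d+\dim H .$$

So $\bar{\mathbf x}$ is algebraically independent over $\mathbb C$, and $\mathbf z$ is generic over $\mathbb C(\bar{\mathbf x})$.

Since $\bar C\subset\mathbb C$, a nonzero polynomial in $\mathbf x$ over $C$, divided by a largest coefficient, has nonzero limit. Thus $\mathbf x$ is algebraically independent over $C$, and $\overline{C(\mathbf x)}=\bar C(\bar{\mathbf x})$. Algebraic extensions have algebraic residue extensions, so the field is free. Take $D_l=\partial/\partial x_l$. □

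**Lemma 5.** *Let $K$ be free.*

*(a) If $\kappa=1$, put $\boldsymbol\nu=(-\partial_1Y,\dots,-\partial_nY,1)$. The entries of $\bar{\boldsymbol\nu}$ lie in $\bar K(\mathbf z)$ and are linearly independent over $\bar K$.*

*(b) If $\mathbf w\in K^d$ and $\mathbf w^T\partial_i\mathbf x=0$ for all $i\le n$, then $\mathbf w=\mathbf 0$.*

*Proof.* Both $\bar{\boldsymbol\nu}$ and $\mathbf U^T\mathbf A^{-T}\mathbf a$ are normal to $\Gamma$, so they are proportional, and Lemma 2 gives (a). Part (b) is immediate for $\kappa=0$. For $\kappa=1$, a nonzero $\mathbf w$ would give $\boldsymbol\nu=\mathbf w/w_d\in K^d$, contradicting (a). □

### A.4 Adding One Gate

**Lemma 6.** *Let $K$ be admissible and $h_1,\dots,h_k\in K$, with $k\le d-p$. Let $t_\mu\in\mathcal K$, for $\mu\in\mathbb N^k$, satisfy*

$$\partial_it_\mu=\sum_{l=1}^kt_{\mu+\mathbf e_l}\,\partial_ih_l\qquad(i\le n). \tag{8}$$

*Then $K^+=K(t_\mu:\mu\in\mathbb N^k)^{\rm alg}$ is admissible.*

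*Proof.* **Step 1: a direction along which the gate is constant.** The matrix $(D_lh_i)_{i,l}$ has rank at most $d-p$. Select a maximal independent set of rows, and let $J$ be the column set of a largest maximal minor of these rows. Choose $p$ indices $i_1,\dots,i_p$ outside $J$.

By Cramer's rule, the kernel contains vectors $\mathbf v_j\in(K\cap\mathcal O)^d$ with $\mathbf v_j-\mathbf e_{i_j}$ supported on $J$. Their limits are linearly independent. Put $\xi_j=\sum_lv_{jl}D_l$. These derivations kill $\mathbf h$. They also commute, since their commutator kills $\mathbf h$ and is a combination of the $D_l$ with $l\in J$.

Set $\lambda_1=1$ if $\kappa=0$, and $(\lambda_1,\lambda_2)=(\boldsymbol\nu^T\mathbf v_2,-\boldsymbol\nu^T\mathbf v_1)$ if $\kappa=1$. Let

$$\mathbf w=\sum_j\lambda_j\mathbf v_j,\qquad \delta=\sum_{i\le n}w_i\partial_i .$$

Then $\delta\mathbf x=\mathbf w$, where for $\kappa=1$ we use $\boldsymbol\nu^T\mathbf w=0$. By Eq. (7), $\delta=\sum_j\lambda_j\xi_j$ on $K$. Hence $\delta\mathbf h=\mathbf 0$, and Eq. (8) gives $\delta t_\mu=0$ for all $\mu$. By Eq. (6), $\delta$ preserves $\mathcal O$ and $\mathfrak m$.

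**Step 2: passing to the limit.** We adjoin the $t_\mu$ one at a time. Let $K'$ be the algebraic closure of the field generated by $K$ and finitely many of them. Assume that $K'$ is free, and put $F=\overline{K'}$.

The $\bar\lambda_j$ lie in $F(\mathbf z)$ and are linearly independent over $F$, by Lemma 5(a) when $\kappa=1$. It follows that for $c_j\in K'$, not all zero,

$$\sum_j\lambda_jc_j\ \text{ is a unit of $\mathcal O$ times a largest }c_j. \tag{9}$$

We have $\delta K'\subset\sum_j\lambda_jK'$, since this holds on generators and passes to algebraic extensions. By Eq. (9) the coefficients are unique, so they extend the $\xi_j$ to derivations of $K'$. These kill the adjoined $t_\mu$ and therefore still commute. Again by Eq. (9), they preserve $K'\cap\mathcal O$ and $K'\cap\mathfrak m$. They thus induce commuting derivations of $F$, with $\xi_j\bar{\mathbf x}=\bar{\mathbf v}_j$.

**Step 3: the new limit.** Let $t\notin K'$ be the next $t_\mu$. Each nonzero element of $K'(t)$ is an element of $K'$ times a product of factors $(t-f_0)^{\pm1}$ with $f_0\in K'$.

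Suppose some $t-f_0$ has a valuation not attained on $K'$. The value group of $K'$ is divisible, so the terms of a polynomial in $t-f_0$ have distinct valuations, and the residue field does not grow. Otherwise every $t-f_0$ is an element of $K'$ times a unit. The residue field then grows only if one of these units has its limit outside $F$.

If the residue field does not grow, freeness is preserved. So assume that

$$r=(t-f_0)/f_1\in\mathcal O,\qquad f_0,f_1\in K',\qquad \bar r\notin F .$$

Then $\bar r$ is transcendental over $F$, and $\overline{K'(t)}=F(\bar r)$ as in Lemma 4. Since $\delta t=0$, the element $r$ satisfies Eq. (4) with

$$\alpha_j=-\xi_jf_1/f_1,\qquad \beta_j=-\xi_jf_0/f_1 .$$

These satisfy Eq. (5), because the $\xi_j$ commute.

**Step 4: the coefficients stay finite.** Let $M$ be largest among the $\alpha_j,\beta_j$, and suppose $M\notin\mathcal O$. Write $\alpha_j',\beta_j'\in F$ for the limits of $\alpha_j/M,\beta_j/M$. They are not all zero. Since $\delta r\in\mathcal O$, dividing Eq. (4) by $M$ gives

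$$\sum_j\bar\lambda_j(\alpha_j'\bar r+\beta_j')=0. \tag{10}$$

For $p=1$ this contradicts $\bar r\notin F$. For $p=2$, note that

$$\frac{\xi_i\beta_j}{M^2}=\xi_i\Big(\frac{\beta_j}{M^2}\Big)-2\,\frac{\beta_j}{M}\,\xi_i\Big(\frac1M\Big)\in\mathfrak m .$$

Dividing the second identity of Eq. (5) by $M^2$ therefore gives $\alpha_1'\beta_2'=\alpha_2'\beta_1'$. So $(\alpha_j',\beta_j')=c_j(\alpha',\beta')$ for nonzero vectors $(c_1,c_2)$ and $(\alpha',\beta')$ over $F$. Eq. (10) becomes

$$(c_1\bar\lambda_1+c_2\bar\lambda_2)(\alpha'\bar r+\beta')=0,$$

but neither factor vanishes. Hence all $\alpha_j,\beta_j$ lie in $\mathcal O$.

We may now take limits in Eqs. (4) and (5). The induced derivation $\bar\delta$ preserves $F(\mathbf z)^{\rm alg}$ and satisfies the hypotheses of Lemma 3. Since $\bar r\notin F$, that lemma shows that $\bar r$ is transcendental over $F(\mathbf z)$. So $\mathbf z$ remains generic over $F(\bar r)$, and $K'(t)^{\rm alg}$ is free. By induction, the union $K^+$ is free.

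**Step 5: the derivations.** For each $f\in K^+$ there is $\mathbf c\in(K^+)^d$ with $\partial_if=\mathbf c^T\partial_i\mathbf x$ for all $i$. This holds on generators by Eqs. (7) and (8), and passes to algebraic extensions. By Lemma 5(b), $\mathbf c$ is unique, so $D_lf=c_l$ defines derivations extending those of $K$.

They satisfy $D_lt_\mu=\sum_it_{\mu+\mathbf e_i}D_lh_i$. Hence $D_lD_{l'}t_\mu$ is symmetric in $l,l'$, and the derivations commute. □

### A.5 Induction over the Network

Regard each node as a function $f(\mathbf x,\varepsilon)$, with weights $\boldsymbol\theta(\varepsilon)$. Its *trace* is $f^*(\mathbf y,\varepsilon)=f(\mathbf x(\mathbf y,\varepsilon),\varepsilon)$. The *graph* over a box is the set of points $(\mathbf x(\mathbf y,\varepsilon),\varepsilon)$.

Call a function in $\mathcal S$ *$K$-regular* if it is analytic near every point of the graph over some box, and the traces of the function and of all its $\mathbf x$-derivatives lie in $K$.

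**Proposition 2.** *There is an admissible field $K$ for which every node is $K$-regular.*

*Proof.* We first claim that if $K$ is free, a $K$-regular function $f$ with $f^*=0$ vanishes near the graph over some box. Indeed,

$$0=\partial_if^*=\big((\nabla_{\mathbf x}f)^*\big)^T\partial_i\mathbf x,$$

so $(\nabla_{\mathbf x}f)^*=\mathbf 0$ by Lemma 5(b). By repetition, all $\mathbf x$-derivatives have zero trace. These traces are analytic on one common box, so they vanish throughout it. Thus $f(\cdot,\varepsilon)$ has zero Taylor series at each point of the graph, which proves the claim.

The inputs and the components of $\boldsymbol\theta(\varepsilon)$ are regular for the field of Lemma 4. Suppose the earlier nodes are $K$-regular with $K$ admissible. Let the next node be $\phi(\mathbf w)$, where $\mathbf w=(\mathbf h,\boldsymbol\theta(\varepsilon))$.

Take an analytic cell decomposition for $\phi$, semialgebraic if $\phi$ is. On some box, $\mathbf w^*$ stays in a single cell. This cell has the form $\mathbf w_{I^c}=\chi(\mathbf w_I)$ with $\mathbf w_I$ in an open set, and on it $\phi=\tilde\phi(\mathbf w_I)$. Both $\chi$ and $\tilde\phi$ are analytic.

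Let $\varphi$ be $\tilde\phi$ or a component of $\chi$. The germs $t_\mu=(\partial_{\mathbf h}^\mu\varphi)(\mathbf w_I^*)$ satisfy Eq. (8) with arguments $\mathbf h^*$. There are two cases.

- If the gate has at most $d-p$ arguments, Lemma 6 places these germs in an admissible extension of $K$.
- If the gate is semialgebraic, so is each derivative of $\varphi$. On each of finitely many semialgebraic pieces, its value is a root of a fixed polynomial with nonvanishing leading coefficient. Since $\mathbf w^*$ stays in one piece on a box, $t_\mu$ is algebraic over $C(\mathbf w^*)$ and already lies in $K$.

After finitely many enlargements of $K$, the chain rule shows that $\tilde\phi(\mathbf w_I)$ and $\chi(\mathbf w_I)$ are $K$-regular. The components of $\mathbf w_{I^c}-\chi(\mathbf w_I)$ have zero trace, so by the claim they vanish near the graph. Hence $\mathbf w$ stays in the cell on a neighbourhood of the graph. There the node equals $\tilde\phi(\mathbf w_I)$, so it is $K$-regular. □

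### A.6 Proofs in Section 4

**Lemma 7.** *Let $X(\boldsymbol\theta,\varepsilon)\subset B\subset\mathbb R^n$ be a tame family with $\limsup_{\varepsilon\to0}\sup_{\boldsymbol\theta}\operatorname{vol}X(\boldsymbol\theta,\varepsilon)>0$. Then there are a cube $B'$ and a tame curve $\boldsymbol\theta(\varepsilon)$ such that $B'\subset X(\boldsymbol\theta(\varepsilon),\varepsilon)$ for all small $\varepsilon>0$.*

*Proof.* For $\tau>0$, put $X_0=X$ and $X_i=\{\mathbf y:\mathbf y+[0,\tau]\mathbf e_i\subset X_{i-1}\}$. By uniform finiteness, each line meets these sets in a number of intervals bounded independently of $\boldsymbol\theta,\varepsilon,\tau$. Hence $\operatorname{vol}X_n\ge\operatorname{vol}X-O(\tau)$.

Fix a small $\tau$. For arbitrarily small $\varepsilon$, some $X(\boldsymbol\theta,\varepsilon)$ then contains a cube of side $\tau$, and hence one of finitely many grid cubes of side $\tau/3$. One grid cube $B'$ occurs for arbitrarily small $\varepsilon$. The set of $\varepsilon$ for which it occurs is tame, so it contains an interval $(0,\varepsilon_0)$. Definable choice gives the curve. □

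*Proof of Theorem 1.* If the theorem fails, Lemma 7 gives $B'$ and $\boldsymbol\theta(\varepsilon)$ with $|N_{\boldsymbol\theta(\varepsilon)}-g|\le\varepsilon$ on $B'$. By Proposition 2 with $\kappa=0$, the output lies in a free field $K$. Its limit $\mathbf a^T\mathbf z$ therefore lies in $\bar K$. Since $\mathbf a\ne\mathbf 0$, this contradicts the algebraic independence of $\mathbf z$ over $\bar K$. □

*Proof of Theorem 2.* Append the semialgebraic gate $\mathbf 1\{\cdot>0\}$, so that $N_{\boldsymbol\theta}$ takes values in $\{0,1\}$. Let $X(\boldsymbol\theta,\varepsilon)$ be the set of $\mathbf y\in B$ for which $N_{\boldsymbol\theta}(\mathbf y,\cdot)$ is nonconstant on $[\gamma(\mathbf y)-\varepsilon,\gamma(\mathbf y)+\varepsilon]$.

For small $\varepsilon$, the two halves of each such segment have opposite labels. The error is therefore at least

$$\frac12\left(1-\frac{\operatorname{vol}X(\boldsymbol\theta,\varepsilon)}{\operatorname{vol}B}\right).$$

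If the theorem fails, Lemma 7 gives $B'$ and $\boldsymbol\theta(\varepsilon)$. Definable choice then gives a tame function $Y(\mathbf y,\varepsilon)$ on $B'$, within $\varepsilon$ of $\gamma(\mathbf y)$, at which $N_{\boldsymbol\theta(\varepsilon)}(\mathbf y,\cdot)$ is not locally constant.

By Proposition 2 with $\kappa=1$, the output is analytic near $(\mathbf y,Y(\mathbf y,\varepsilon),\varepsilon)$ for all $(\mathbf y,\varepsilon)$ in a box. An analytic function with values in $\{0,1\}$ is locally constant, which is a contradiction. □

*Proof of Corollary 2.* Fix $\varepsilon$ so small that $\mathcal D_\varepsilon$ is supported in $V$, that $\partial g/\partial x_d\ne0$ on its support, and that every $\boldsymbol\theta$ has error at least $1/3$.

The set $\{|x_d-\gamma(\mathbf y)|<\varepsilon/4\}$ has probability $1/4$. On the rest of the support, $|g-c|\ge\eta$ for some $\eta>0$. So for every $\boldsymbol\theta$, a set of positive measure consists of misclassified points with $|g-c|\ge\eta$. On that set $|N_{\boldsymbol\theta}-G_\Lambda|\ge\tanh(\Lambda\eta)$, which tends to $1$ as $\Lambda\to\infty$. □
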